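# Sharp convergence thresholds for variational inequality algorithms involving projections onto a moving ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving ball algorithms solve a pseudo-monotone variational inequality on $\mathfrak C=\{f\le0\}$ by projecting onto a ball inside $\mathfrak C$. We ask whether a better inner approximation, such as an ellipsoid, can take the place of the ball. In general it cannot, even for monotone operators and arbitrarily small steps. If $f$ is uniformly convex of order $p$, then for small steps all convex sets between the ball and $\mathfrak C$ give convergence when $p=2$, and ellipsoids of a fixed shape give convergence of the extragradient method when $p\le3$. Both thresholds are sharp on $\ell_p$ balls. Beyond them, the worst limiting error for step size $\sigma$ has exact order $\sigma^{1/(p-2)}$ and $\sigma^{1/(p-3)}$, respectively. With the projection-contraction step, every non-spherical shape fails as soon as $p>2$.

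## 1 Introduction

Given a closed convex set $\mathfrak C\subseteq\mathbb R^N$ and a mapping $\mathcal A:\mathfrak C\to\mathbb R^N$, the variational inequality problem (VIP) of Stampacchia [14] asks for $x^*\in\mathfrak C$ with
$$\langle\mathcal A(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in\mathfrak C .$$
We write $VI(\mathfrak C,\mathcal A)$ for the set of solutions.

The extragradient method of Korpelevich [11] needs two projections onto $\mathfrak C$ per iteration. Censor et al. [6] replaced one of them by a projection onto a half-space, at the cost of infeasible iterates. Díaz Millán et al. [8] kept feasibility by using inexact projections, whose error must be controlled against every point of $\mathfrak C$.

When $\mathfrak C=\{f\le0\}$ with $f$ smooth, one can instead replace $f$ by a quadratic majorant. This gives the moving ball $\mathfrak B(x)\subseteq\mathfrak C$ of Auslender et al. [1]. Zhang et al. [16] and Feng et al. [9] used it for pseudo-monotone VIPs with fixed steps. Singh and Chandok [13] combined it with a line search and the projection-contraction step of [5].

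In minimization the ball is only a convenience, since general convex majorants also give convergent methods [3, 4, 12, 15]. A tighter majorant yields a larger set, and projecting onto an ellipsoid with known axes requires only one scalar equation. This suggests a question which, to our knowledge, has not been considered:

*Do these algorithms still solve the VIP if the moving ball is enlarged inside $\mathfrak C$?*

We give sufficient conditions for general feasible sets and show that they are sharp. On the unit ball of $\ell_p^N$, with $N\ge3$ and $2\le p<\infty$, convergence holds for every Lipschitz pseudo-monotone operator and all sufficiently small steps exactly in the following cases.

| Moving set | Extragradient step | Projection-contraction step |
|---|---|---|
| the ball $\mathfrak B(x_n)$ | all $p$ | all $p$ |
| an ellipsoid of any given non-spherical shape | $p\le3$ | $p=2$ |
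| all convex sets between $\mathfrak B(x_n)$ and $\mathfrak C$ | $p=2$ | $p=2$ |

The last two rows are our contribution. The first row is the subject of [9, 13, 16]. We prove it as well, because the key estimate in [13] treats the solution as a point of the moving ball and is false in general (Remark 3.6).

The mechanism is as follows. A step with an ellipsoid of matrix $H$ decreases the distance to the solution in the metric $I+\alpha_nH$, where $\alpha_n$ is the multiplier of the projection. For a ball these metrics are all proportional. For any other shape they are not, and their variation need not be summable, as variable metric Fejér theory [7] requires. A multiplier that oscillates in phase with a rotation can then push the iterates away from the solution.

Section 2 collects the tools. Section 3 contains the algorithm and the main theorems, and Section 4 constructs the counterexamples.

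## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=\langle Hx,x\rangle$ for a positive definite matrix $H$. Throughout, $f$ is convex, $\nabla f$ is $L_f$-Lipschitz, $\mathfrak C=\{f\le0\}$, and $f$ takes a negative value (Slater's condition).

**Definition 2.1.**

1. $\mathcal A$ is *monotone* on $\mathfrak C$ if $\langle\mathcal A(x)-\mathcal A(y),x-y\rangle\ge0$ for all $x,y\in\mathfrak C$. It is *pseudo-monotone* on $\mathfrak C$ if, for all such $x,y$, $\langle\mathcal A(x),y-x\rangle\ge0$ implies $\langle\mathcal A(y),y-x\rangle\ge0$.
2. For $p\ge2$, $f$ satisfies $(U_p)$ if there is $c>0$ with
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+c\|z-x\|^p\quad\text{for all }x,z\in\mathfrak C .$$
This forces $\mathfrak C$ to be compact.
3. A symmetric matrix $H$ with $0\prec H\preceq L_fI$ is *admissible* if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|y-x\|_H^2$ for all $x,y$.

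For admissible $H$ and $x\in\mathfrak C$, the *moving ellipsoid* is
$$\mathfrak E_H(x)=\{y:\ f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_H^2\le0\}.$$
The matrix $L_fI$ is admissible and gives the moving ball $\mathfrak B(x)$. Its centre is $x-\nabla f(x)/L_f$ and its radius is
$$R(x)=\big(\|\nabla f(x)\|^2/L_f^2-2f(x)/L_f\big)^{1/2}.$$
Slater's condition gives $R>0$ on $\mathfrak C$. We have $x\in\mathfrak B(x)\subseteq\mathfrak E_H(x)\subseteq\mathfrak C$.

The projection $y=P_{\mathfrak K}(x)$ onto a closed convex set satisfies
$$\langle x-y,z-y\rangle\le0,\qquad \|x-y\|^2+\|y-z\|^2\le\|x-z\|^2\qquad(z\in\mathfrak K).\tag{2.1}$$

**Lemma 2.2** ([10]). If $x^*\in VI(\mathfrak C,\mathcal A)$ and $\mathcal A(x^*)\ne0$, then $f(x^*)=0$ and $\mathcal A(x^*)=-\eta\nabla f(x^*)$ for some $\eta>0$.

We also need two standard facts about $\ell_p$ balls.

**Lemma 2.3.** For $p\ge2$, the function $f_p(x)=\frac12(\|x\|_p^2-1)$ has a $(p-1)$-Lipschitz gradient and satisfies $(U_p)$.

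*Proof.* The gradient is $(p-1)$-Lipschitz from $\ell_p$ to its dual [2, Chapter 5], hence also in the Euclidean norm.

For $x,z\in\mathfrak C$, put $a=(x+z)/2$ and $b=(x-z)/2$. Taking $\ell_{p/2}$ norms in $(|a_i|^p+|b_i|^p)^{2/p}\le(x_i^2+z_i^2)/2$ gives
$$(\|a\|_p^p+\|b\|_p^p)^{2/p}\le\tfrac12(\|x\|_p^2+\|z\|_p^2)\le1 .$$
The slope of $s^{2/p}$ on $(0,1]$ is at least $2/p$, so $f_p(a)+\frac1p\|b\|_p^p\le\frac12(f_p(x)+f_p(z))$. Now use $f_p(a)\ge f_p(x)+\frac12\langle\nabla f_p(x),z-x\rangle$. ∎

## 3 Main Results

We work under the hypotheses of [13].

- **(A1)** $\mathfrak C=\{f\le0\}$, where $f$ is convex and $\nabla f$ is $L_f$-Lipschitz on $\mathbb R^N$.
- **(A2)** On $\mathfrak C$, the operator $\mathcal A$ is pseudo-monotone and $L$-Lipschitz.
- **(A3)** $VI(\mathfrak C,\mathcal A)\ne\emptyset$.
- **(A4)** Slater's condition holds.

---

**Algorithm 3.1: Moving set algorithm**

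**Initialization.** Fix $\mu,\delta\in(0,1)$, $\gamma\in(0,2)$, $\sigma>0$ and $x_1\in\mathfrak C$. Fix one of the rules (EG), (PC) below.

**Step 1.** Choose a closed convex set $\mathfrak K_n$ with $\mathfrak B(x_n)\subseteq\mathfrak K_n\subseteq\mathfrak C$. Let $\lambda_n$ be the first of $\sigma,\sigma\delta,\sigma\delta^2,\dots$ for which
$$y_n=P_{\mathfrak K_n}(x_n-\lambda_n\mathcal A(x_n))\quad\text{satisfies}\quad\lambda_n\|\mathcal A(x_n)-\mathcal A(y_n)\|\le\mu\|x_n-y_n\|.$$
Stop if $y_n=x_n$.

**Step 2.** Put $d_n=x_n-y_n-\lambda_n(\mathcal A(x_n)-\mathcal A(y_n))$ and $\rho_n=\langle x_n-y_n,d_n\rangle/\|d_n\|^2$. Compute
$$x_{n+1}=P_{\mathfrak K_n}(x_n-\tau_n\mathcal A(y_n)),\qquad\tau_n=\begin{cases}\lambda_n&\text{(EG)},\\ \gamma\lambda_n\rho_n&\text{(PC)},\end{cases}$$
and return to Step 1.

---

Rule (PC) with $\mathfrak K_n=\mathfrak B(x_n)$ is the algorithm of [13]. A run that stops is regarded as constant from then on.

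**Remark 3.1.** We have $\min\{\sigma,\mu\delta/L\}\le\lambda_n\le\sigma$, with $\lambda_n=\sigma$ if $\sigma L\le\mu$. The line search gives $\langle x_n-y_n,d_n\rangle\ge(1-\mu)\|x_n-y_n\|^2$ and $1-\mu\le\|d_n\|/\|x_n-y_n\|\le1+\mu$. Hence
$$\frac{1-\mu}{(1+\mu)^2}\le\rho_n\le\frac1{1-\mu},\qquad\rho_n\|d_n\|\ge\frac{1-\mu}{1+\mu}\|x_n-y_n\|.$$

For a solution $x^*$, put
$$v_n=x_{n+1}-x_n,\qquad q_n=-v_n-\tau_n\mathcal A(y_n),\qquad\Delta_n=\|v_n\|+\|x_n-y_n\|,$$
$$s_n=\|x_n-x^*\|,\qquad g_n=\nabla f(x_n),\qquad h_n=-f(x_n)-\langle g_n,x^*-x_n\rangle .$$
Convexity gives $h_n\ge0$, and $(U_p)$ gives $h_n\ge cs_n^p$. By (2.1), $q_n$ is normal to $\mathfrak K_n$ at $x_{n+1}$, and
$$\max\{\|v_n\|,\|q_n\|\}\le\tau_n\|\mathcal A(y_n)\|\le\|v_n\|+\|q_n\|,\qquad\|x_n-y_n\|\le\sigma\|\mathcal A(x_n)\|.\tag{3.1}$$

The first lemma is the part of the classical analysis [5, 11] that does not require $x^*\in\mathfrak K_n$.

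**Lemma 3.2.** Let $Q_n=\|v_n\|^2+2\tau_n\langle\mathcal A(y_n),x_{n+1}-x^*\rangle$. Then
$$s_{n+1}^2=s_n^2-Q_n+2\langle q_n,x^*-x_{n+1}\rangle,\tag{3.2}$$
and $Q_n\ge c_0\Delta_n^2$ for some $c_0=c_0(\mu,\gamma)>0$.

*Proof.* Identity (3.2) follows from $s_{n+1}^2=s_n^2-\|v_n\|^2+2\langle v_n,x_{n+1}-x^*\rangle$. Pseudo-monotonicity and (2.1) for $y_n$ give
$$\lambda_n\langle\mathcal A(y_n),x_{n+1}-x^*\rangle\ge\lambda_n\langle\mathcal A(y_n),x_{n+1}-y_n\rangle\ge\langle d_n,x_{n+1}-y_n\rangle .$$
Under (EG), the line search then yields $Q_n\ge(1-\mu)(\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2)$. Under (PC),
$$Q_n\ge\|v_n\|^2+2\gamma\langle\rho_nd_n,v_n\rangle+2\gamma\|\rho_nd_n\|^2 .$$
This form in $(v_n,\rho_nd_n)$ is positive definite because $\gamma^2<2\gamma$. Remark 3.1 completes the proof. ∎

**Lemma 3.3.** If $\|x_n-y_n\|\to0$, then every cluster point $\bar x$ of $\{x_n\}$ is a solution. In particular, the algorithm stops only at a solution.

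*Proof.* Let $f(z)<0$ and $z_t=\bar x+t(z-\bar x)$. For small $t>0$,
$$f(\bar x)+\langle\nabla f(\bar x),z_t-\bar x\rangle+\tfrac{L_f}2\|z_t-\bar x\|^2\le tf(z)+\tfrac{L_f}2t^2\|z-\bar x\|^2<0 .$$
Along a subsequence converging to $\bar x$ we therefore have $z_t\in\mathfrak B(x_n)\subseteq\mathfrak K_n$ eventually. By (2.1),
$$\lambda_n\langle\mathcal A(x_n),z_t-y_n\rangle\ge\langle x_n-y_n,z_t-y_n\rangle .$$
In the limit, $\langle\mathcal A(\bar x),z-\bar x\rangle\ge0$. Such points $z$ are dense in $\mathfrak C$. ∎

**Lemma 3.4.** If $\mathfrak K_n=\mathfrak E_H(x_n)$, there is $\alpha_n\ge0$ with $q_n=\alpha_n(g_n+Hv_n)$, and
$$\|x_{n+1}-x^*\|_{I+\alpha_nH}^2=\|x_n-x^*\|_{I+\alpha_nH}^2-Q_n-2\alpha_nh_n .\tag{3.3}$$
For $x_n$ in a bounded set, $\alpha_n$ lies between two positive constant multiples of $\|q_n\|$.

*Proof.* Let $\alpha_n$ be the Lagrange multiplier of the projection, which exists since $R(x_n)>0$. If $\alpha_n=0$, then (3.3) is (3.2). Otherwise $f(x_n)+\langle g_n,v_n\rangle=-\frac12\|v_n\|_H^2$, and
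$$\begin{aligned}2\langle g_n+Hv_n,x^*-x_{n+1}\rangle&=-2h_n+\|v_n\|_H^2+2\langle Hv_n,x^*-x_{n+1}\rangle\\&=-2h_n+\|x_n-x^*\|_H^2-\|x_{n+1}-x^*\|_H^2 .\end{aligned}$$
Substitution in (3.2) gives (3.3). Finally, $\|q_n\|_{H^{-1}}^2=\alpha_n^2\big(\|g_n\|_{H^{-1}}^2-2f(x_n)\big)$, and the last factor is a positive continuous function of $x_n\in\mathfrak C$. ∎

**Theorem 3.5.** Assume (A1)–(A4) and let $\mathfrak K_n=\mathfrak B(x_n)$. For either rule and every $\sigma>0$, the sequence $\{x_n\}$ converges to a solution.

*Proof.* For $H=L_fI$, (3.3) reads
$$(1+\alpha_nL_f)(s_n^2-s_{n+1}^2)=Q_n+2\alpha_nh_n\ge c_0\Delta_n^2 .\tag{3.4}$$
Thus the distance to every solution is non-increasing. By (3.1) and Lemma 3.4, $\{\alpha_n\}$ is bounded, so $\sum\Delta_n^2<\infty$. By Lemma 3.3 some cluster point is a solution, and the distance to it decreases to zero. ∎

**Remark 3.6.** The factor $1+\alpha_nL_f$ cannot be omitted. Take $f(u,t)=-t$, $L_f=1$, $\mathcal A(u,t)=(-t,u)$, $x^*=0$, $x_1=(0,T)$ and $\sigma\le\mu$. Then $h_1=0$. Since $x_2$ minimizes $\|z-x_1\|^2+2\tau_1\langle\mathcal A(y_1),z\rangle$ over $\mathfrak B(x_1)$, comparison with $z=y_1$ gives $Q_1\le\|x_1-y_1\|^2$.

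Also $R(x_1)=\sqrt{1+2T}$, so $\alpha_1=\|q_1\|/R(x_1)\to\infty$ as $T\to\infty$, by (3.1). Hence $(s_1^2-s_2^2)/\|x_1-y_1\|^2\to0$. According to [13, Lemma 3.2], this ratio would have a positive lower bound depending only on $\mu$ and $\gamma$. That lemma is therefore false, although by Theorem 3.5 the convergence theorem of [13] is true.

We now turn to larger sets. In the rest of this section, $c$ and $C$ are positive constants independent of $n$, $\sigma$, $x_1$, $x^*$ and the sets $\mathfrak K_n$. When a matrix $H$ is fixed, they may depend on it.

**Lemma 3.7.** Assume $(U_p)$. For small $\sigma$ and any choice of the sets $\mathfrak K_n$, we have $\Delta_n+\|q_n\|\le C\sigma$ and
$$s_{n+1}^2\le s_n^2-\tfrac{c_0}2\Delta_n^2-c\|q_n\|s_n^p+C\|q_n\|^2s_n^2 .\tag{3.5}$$

*Proof.* The first bound follows from (3.1) and compactness. For (3.5), drop the index $n$. By Lemma 3.2 we may assume $q\ne0$.

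Let $o$ and $R$ be the centre and radius of $\mathfrak B(x_n)$, and put $\hat q=q/\|q\|$. Since $o+R\hat q\in\mathfrak K_n$, we have $\langle\hat q,x_{n+1}-o\rangle\ge R$. With $\ell=f(x_n)+\langle g,v\rangle\le f(x_{n+1})\le0$, this gives
$$\|R\hat q-(x_{n+1}-o)\|^2\le\|x_{n+1}-o\|^2-R^2=\|v\|^2+2\ell/L_f\le\|v\|^2 .$$
Consequently $\ell\ge-\frac{L_f}2\|v\|^2$, and
$$q=\nu\big(g+L_f(v+v')\big),\qquad\|v'\|\le\|v\|,\qquad\nu=\frac{\|q\|}{L_fR}.$$
Since $\langle v+v',v\rangle\ge0$,
$$\begin{aligned}\langle q,x^*-x_{n+1}\rangle&=\nu\big(-h-\ell+L_f\langle v+v',x^*-x_n-v\rangle\big)\\&\le\nu\big(-h+\tfrac{L_f}2\|v\|^2+2L_f\|v\|s\big).\end{aligned}$$
By compactness, $c\|q\|\le\nu\le C\|q\|\le C\sigma$. For small $\sigma$, Young's inequality bounds the right side by $-c\|q\|s^p+\frac{c_0}4\|v\|^2+C\|q\|^2s^2$. Now apply Lemma 3.2. ∎

**Theorem 3.8.** Assume (A1)–(A4) and $(U_p)$. Consider the two settings

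- $j=2$: either rule, with arbitrary sets $\mathfrak K_n$;
- $j=3$: rule (EG), with $\mathfrak K_n=\mathfrak E_H(x_n)$ for a fixed admissible $H$.

In each there are $\sigma_0,C>0$ such that, for all $\sigma\le\sigma_0$ and $x_1\in\mathfrak C$:

1. if $p\le j$, then $\{x_n\}$ converges to a solution;
2. if $p>j$, then $\limsup_n\|x_n-x^*\|\le C\sigma^{1/(p-j)}$ for some solution $x^*$.

*Proof.* We claim that there are an index $n_0$ and a norm $|\cdot|$, with $\|\cdot\|\le|\cdot|\le2\|\cdot\|$, such that for every solution $x^*$ and all $n\ge n_0$,
$$|x_{n+1}-x^*|^2\le|x_n-x^*|^2-\tfrac{c_0}2\Delta_n^2-\|q_n\|\big(cs_n^p-C\sigma s_n^j\big).\tag{3.6}$$

We first show that the claim suffices. If $p\le j$, the last bracket is nonnegative for small $\sigma$, since $\mathfrak C$ is bounded. Convergence then follows as in Theorem 3.5.

If $p>j$, put $\epsilon=(C\sigma/c)^{1/(p-j)}$. If $s_n\ge\epsilon$ held for all solutions and all $n\ge n_0$, the same argument would give convergence to a solution, a contradiction. So $s_n<\epsilon$ for some $x^*$ and some $n\ge n_0$. By (3.6), $|x_k-x^*|$ does not increase when $s_k\ge\epsilon$, and for small $\sigma$ it at most doubles in any step. Hence $|x_k-x^*|\le4\epsilon$ for all $k\ge n$.

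For $j=2$, the claim follows from Lemma 3.7, so this setting is complete. Let $j=3$ and $\sigma L\le\mu$. We may assume $p\ge3$, because $(U_p)$ with $p<3$ implies $(U_3)$ on a bounded set.

**Case 1: $\mathcal A$ vanishes at every solution.** By (3.1), $\|q_n\|\le\sigma L(1+\sigma L)s_n$. Thus (3.5) gives (3.6) with the Euclidean norm.

**Case 2: $\mathcal A(x^*)\ne0$ at some solution $x^*$.** Write $\mathcal A(x^*)=-\eta g^*$ with $g^*=\nabla f(x^*)$, as in Lemma 2.2. By $(U_p)$, $\langle\mathcal A(x^*),z-x^*\rangle>0$ for every $z\in\mathfrak C\setminus\{x^*\}$. By pseudo-monotonicity, no such $z$ is a solution. In particular $\mathcal A$ has no zero in $\mathfrak C$, so (3.1) and Lemma 3.4 give
$$\sigma\le C(\Delta_n+\alpha_n).\tag{3.7}$$
The equation $q_n=\alpha_n(g_n+Hv_n)$ can be written as
$$(\alpha_n-\sigma\eta)g^*=-v_n-\sigma(\mathcal A(y_n)-\mathcal A(x^*))-\alpha_n(g_n-g^*+Hv_n).$$
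Hence $|\alpha_n-\sigma\eta|\le C(\Delta_n+\sigma s_n)$. Take $|\cdot|=\|\cdot\|_{I+\sigma\eta H}$. By (3.3),
$$|x_{n+1}-x^*|^2=|x_n-x^*|^2-Q_n-2\alpha_nh_n+T_n,$$
where $T_n=(\alpha_n-\sigma\eta)\big(\|x_n-x^*\|_H^2-\|x_{n+1}-x^*\|_H^2\big)$. Using $\Delta_n\le C\sigma$ and then (3.7),
$$\begin{aligned}T_n&\le C(\Delta_n+\sigma s_n)\Delta_n(s_n+\Delta_n)\le C(s_n+\sigma)\Delta_n^2+C\sigma s_n^2\Delta_n\\&\le C(s_n+\sigma)\Delta_n^2+C\alpha_ns_n^2\Delta_n .\end{aligned}$$
By the setting $j=2$, we have $s_n\le C\sigma^{1/(p-2)}$ for all large $n$. For these $n$ and small $\sigma$,
$$T_n\le\tfrac{c_0}2\Delta_n^2+C\alpha_n^2s_n^4\le\tfrac{c_0}2\Delta_n^2+C\sigma\|q_n\|s_n^3 .$$
Since $\alpha_nh_n\ge c\|q_n\|s_n^p$, (3.6) follows. ∎

The next theorem shows that both thresholds and both exponents are sharp, and that (EG) cannot be replaced by (PC) when $j=3$.

**Theorem 3.9.** Let $N\ge3$, $f=f_p$ and $L_f>p-1$. Fix $\mu,\delta,\gamma$, and let $H$ be any admissible matrix that is not a multiple of $I$. In each case below there are an operator $\mathcal A$ satisfying (A2), with a unique solution $x^*$, and constants $\sigma_0,c>0$ with the following property. For **every** $\sigma\le\sigma_0$, the stated bound holds on an open set of starting points whose closure contains $x^*$.

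**(a)** For $p>2$, either rule, and suitable ellipsoids $\mathfrak K_n$,
$$\liminf_n\|x_n-x^*\|\ge c\sigma^{1/(p-2)}.$$
Here $\mathcal A$ is affine and monotone.

**(b)** For $p>3$, rule (EG) and $\mathfrak K_n=\mathfrak E_H(x_n)$,
$$\liminf_n\|x_n-x^*\|\ge c\sigma^{1/(p-3)}.$$

**(c)** For $p>2$, rule (PC) and $\mathfrak K_n=\mathfrak E_H(x_n)$,
$$\liminf_n\|x_n-x^*\|>0 .$$
Here $\mathcal A$ is monotone and $C^1$.

Theorems 3.5, 3.8 and 3.9 together give the table in the introduction.

## 4 Counterexamples

This section proves Theorem 3.9. Since $N\ge3$, some principal submatrix of $H$ of order $N-1$ is not scalar. After permuting coordinates, it is the leading one. Move the origin to the point $(0,\dots,0,-1)$ of $\partial\mathfrak C$. Then rotate the first $N-1$ coordinates so that this submatrix is diagonal with $H_{11}>H_{22}$. Write
$$x=(u,w,t)\in\mathbb R^2\times\mathbb R^{N-3}\times\mathbb R,\qquad z=(u,w),\qquad u=re,\qquad e=(\cos\theta,\sin\theta).$$
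Subscripts $u,w,t,z$ denote components, and $J$ is the counterclockwise quarter turn of $\mathbb R^2$. We have $t>0$ on $\mathfrak C\setminus\{0\}$. Near $0$, the formula for $f_p$ gives
$$\nabla_zf=O(\|z\|^{p-1}),\qquad\partial_tf=-1+O(\|x\|),\qquad t=O(|f(x)|+\|z\|^p).\tag{4.1}$$

**Example 4.1** (for (a)). For a small constant $\omega>0$, take the affine monotone operator
$$\mathcal A_0(x)=(-\omega Ju,\ w,\ 1).$$
Let $\kappa=(L_f-p+1)/2$ and $\mathfrak K_n=\mathfrak E_{H(x_n)}(x_n)$, where
$$H(x)=(L_f-\kappa)I-\kappa\big(e(Je)^T+(Je)e^T\big).$$
The last term acts on $u$ only and is omitted when $u=0$. The eigenvalues of $H(x)$ lie in $[p-1,L_f]$, so it is admissible.

**Example 4.2** (for (b)). Take
$$\mathcal A(x)=\varrho(x)\mathcal A_0(x),\qquad\varrho(x)=2\|x\|+r\sin2\theta .$$
The function $\varrho$ is Lipschitz and $\varrho(x)\ge\|x\|$, so $\mathcal A$ is Lipschitz on $\mathfrak C$. For $x\ne0$, the implication defining pseudo-monotonicity is inherited from $\mathcal A_0$. For $x=0$ it holds because $\langle\mathcal A_0(y),y\rangle\ge0$ on $\mathfrak C$.

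**Example 4.3** (for (c)). Now let $\omega=\omega(r)=1/\log(3+1/r)$, with $\omega(0)=0$. Take
$$\mathcal A(x)=\big(B(u)-t(1,1),\ w,\ 1+u_1+u_2\big),\qquad B(u)=-\omega Ju+\omega^2u .$$
We have $0\le r\omega'\le\omega^2$ and
$$DB=-\omega J-r\omega'(Je)e^T+\omega^2I+2r\omega\omega'ee^T .$$
Thus $\|DB\|=O(\omega)$, and the symmetric part of $DB$ is positive semidefinite. The terms coupling $u$ and $t$ form a skew linear map. Hence $\mathcal A$ is monotone, Lipschitz and $C^1$.

In all three examples $0$ is a solution. It is the only one, since $\langle\mathcal A(x),x\rangle>0$ on $\mathfrak C\setminus\{0\}$.

We treat the examples together. From now on $H$ denotes the matrix used at the current point, and $H_0$ its $u$-block. This $H$ has no entries coupling $u$ and $w$. Put $\varepsilon=\sigma$ in Examples 4.1 and 4.3, and $\varepsilon=\sigma r$ in Example 4.2. Constants in $O(\cdot)$ and $\asymp$ depend only on $p,N,L_f,\mu,\gamma$ and the given matrix.

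Three parameters are taken sufficiently small, in this order: the constant $\omega$ of Examples 4.1 and 4.2, a radius $\bar r$, and $\sigma_0$. We arrange that $\omega$ is small, $r\le\omega$ and $r^{p-2}\le\omega^3$ for $0<r\le\bar r$. We also require $\sigma_0L\le\mu$, so that $\lambda_n=\sigma$ and $\tau_n\asymp\sigma$. Define
$$\Omega=\{x\in\mathfrak C:\ \|x\|\le\bar r,\ \ r>0,\ \ \|w\|\le\omega^2r,\ \ |f(x)|\le\varepsilon\omega^2r\}.$$
The interior of $\Omega$ accumulates at $0$. For $x\in\Omega$ and $g=\nabla f(x)$, (4.1) gives
$$t=O(\omega^2r),\quad\|x\|=r(1+O(\omega)),\quad g_z=O(r^{p-1})=O(\omega^3r),\quad g_t=-1+O(r).\tag{4.2}$$

**Lemma 4.4.** Let $x=x_n\in\Omega$, and let $(\tau,\tilde x)$ be $(\sigma,x_n)$ or $(\tau_n,y_n)$. Write $P_{\mathfrak K_n}(x-\tau\mathcal A(\tilde x))=x+v$, with multiplier $\alpha$. Then
$$v_u=O(\varepsilon\omega r),\qquad\|v_w\|+|v_t|=O(\varepsilon\omega^2r),\tag{4.3}$$
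$$\alpha=\tau\mathcal A_t(x)(1+O(\omega))\asymp\varepsilon,\tag{4.4}$$
$$(I+\alpha H_0)v_u=-\tau\mathcal A_u(\tilde x)+O(\varepsilon^2\omega^2r+\varepsilon r^{p-1}).\tag{4.5}$$
Moreover, $x_{n+1}\in\Omega$.

*Proof.* We may assume that $\tilde x-x$ obeys the bounds (4.3). This is trivial for the first projection, and the result for the first projection supplies it for the second. In each example, $F=\tau\mathcal A(\tilde x)$ then satisfies
$$F_u=O(\varepsilon\omega r),\qquad F_w=\psi w+O(\varepsilon^2\omega^2r),\qquad F_t=\tau\mathcal A_t(x)(1+O(\omega))\asymp\varepsilon,$$
with a positive scalar $\psi\asymp\varepsilon$. By (2.1), $\|v\|\le\|F\|=O(\varepsilon)$. The optimality condition is
$$v+F+\alpha(g+Hv)=0 .\tag{4.6}$$

If $\alpha=0$, then $f(x)+\langle g,v\rangle=F_t(1+O(r))+O(\varepsilon\omega^2r)>0$, contradicting $x+v\in\mathfrak C$. So $\alpha>0$ and
$$f(x)+\langle g,v\rangle+\tfrac12\|v\|_H^2=0 .\tag{4.7}$$
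The $t$-component of (4.6) is $\alpha(1+O(r+\|v\|))=F_t+v_t$, whence $\alpha=O(\varepsilon)$. The $z$-component of (4.6), and (4.7), give
$$\|v_z\|=O(\varepsilon\omega r+\varepsilon\|v\|),\qquad|v_t|=O(\varepsilon\omega^2r+\omega^3r\|v\|+\|v\|^2).$$
Absorbing the small multiples of $\|v\|$, we get $\|v\|=O(\varepsilon\omega r)$, and then $v_t=O(\varepsilon\omega^2r)$. The $t$-component now gives (4.4), and the $u$-component gives (4.5).

The $w$-component is $v_w=-\psi w+O\big(\varepsilon\|v_w\|+\varepsilon(\varepsilon+\omega)\omega^2r\big)$. It completes (4.3) and shows that
$$\|w+v_w\|\le\big(1-\psi+O(\varepsilon(\varepsilon+\omega))\big)\omega^2r .$$

It remains to show that $x_{n+1}\in\Omega$. In one step, $r$, $\omega$ and $\varepsilon$ change by factors $1+O(\varepsilon\omega)$. So $r$ stays positive, and the condition on $w$ is preserved because $\psi\asymp\varepsilon$. By convexity and (4.7), $|f(x_{n+1})|\le\frac12\|v\|_H^2=O(\varepsilon^2\omega^2r^2)$, which preserves the condition on $f$. Finally, for small $\sigma$, Lemma 3.7 gives $\|x_{n+1}\|\le\|x_n\|$ if $\|x_n\|\ge\bar r/2$, and $\|x_{n+1}\|\le\bar r/2+C\sigma\le\bar r$ otherwise. ∎

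**Lemma 4.5.** Let $x_n\in\Omega$ have polar coordinates $(r,\theta)$. Put $m=\langle H_0e,e\rangle$ and $k=-\langle H_0e,Je\rangle$. Then $x_{n+1}$ has polar coordinates $(r^+,\theta+\Theta)$, where $0<\Theta\asymp\varepsilon\omega$ and
$$\log\frac{r^+}r=\Theta\Big(\frac{\alpha_nk}{1+\alpha_nm}+O(\zeta)\Big).\tag{4.8}$$
Here $\zeta=\varepsilon\omega+r^{p-2}/\omega$ in Examples 4.1 and 4.2, and $\zeta=\omega$ in Example 4.3.

*Proof.* Note that $\zeta=O(\omega)$. By (4.2) and (4.3), $-\tau_n\mathcal A_u(y_n)=\phi r(Je+O(\zeta))$ for a positive scalar $\phi\asymp\varepsilon\omega$. The error in (4.5) is also $O(\phi r\zeta)$. Inverting $I+\alpha_nH_0$ in the frame $(e,Je)$ gives
$$v_u=\frac{\phi r}{\det(I+\alpha_nH_0)}\big(\alpha_nk\,e+(1+\alpha_nm)Je+O(\zeta)\big).$$
Now $\log(r^+/r)=\langle v_u,e\rangle/r+O(\phi^2)$ and $\Theta=\langle v_u,Je\rangle/r+O(\phi^2)$. Dividing, and using $\phi=O(\zeta)$, gives (4.8). ∎

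**Proof of Theorem 3.9.** Let $x_1\in\Omega$. The whole sequence stays in $\Omega$ by Lemma 4.4. In each example we will find $\hat r\in(0,\bar r)$, $c_1>0$ and a function $V=S(r)-\Phi(\theta)$ such that
$$V_{n+1}-V_n\ge c_1\Theta_n\quad\text{whenever }r_n\le\hat r .\tag{4.9}$$
Here $S$ is $\log r$ or $-1/r$, and $\Phi$ is continuous and $2\pi$-periodic.

Assume (4.9) for the moment. If $r_n\le\hat r$ for all $n$, then $V_n$ increases, so $r_n$ and $\Theta_n$ stay bounded away from zero. This forces $V_n\to\infty$, which is impossible. Hence $r_n>\hat r$ for some $n$. A step from $r_n>\hat r$ ends with $r_{n+1}\ge\hat r/2$, and every other step increases $V$. Therefore
$$S(r_n)\ge S(\hat r/2)-(\max\Phi-\min\Phi)\quad\text{for all large }n.\tag{4.10}$$

**(a)** In Example 4.1, $k\equiv\kappa$, so $\alpha_nk/(1+\alpha_nm)\asymp\sigma$. Take $\hat r=(\omega^2\sigma)^{1/(p-2)}$. For $r\le\hat r$ we have $\zeta\le2\sigma\omega$. Since $\omega$ is small, (4.8) gives (4.9) with $S=\log r$ and $\Phi=0$. Thus $r_n\ge\hat r/2$ for large $n$.

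In the remaining examples, $k=\kappa\sin2\theta$ with $\kappa=(H_{11}-H_{22})/2>0$, and $m$ is even in $\theta$.

**(b)** Take $\hat r=(\omega^2\sigma)^{1/(p-3)}$ and $S=-1/r$. For $r\le\hat r$ we have $\zeta\le2\sigma r\omega$, and (4.4) gives $\alpha_n=\sigma r(2+\sin2\theta+O(\omega))$. By (4.8),
$$S(r^+)-S(r)=\sigma\Theta\big(\kappa(2+\sin2\theta)\sin2\theta+O(\omega)\big).$$
As in the method of averaging, we remove the oscillating part. Let $\Phi$ be a primitive of $\sigma\kappa\big((2+\sin2\theta)\sin2\theta-\frac12\big)$. This function has mean zero, so $\Phi$ is periodic. Then
$$V_{n+1}-V_n=\sigma\Theta\big(\kappa/2+O(\omega)\big),$$
which gives (4.9). By (4.10), $1/r_n\le2/\hat r+O(\sigma)$, so $r_n\ge\hat r/3$ for large $n$.

**(c)** Here the oscillation comes from $\rho_n$. Fix $\sigma$, and let $o(1)$ refer to $r\to0$, uniformly on $\Omega$. In particular $\omega=o(1)$.

Let $\xi=\xi(\theta)$ be the unit vector along
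$$(I+\sigma H_0)^{-1}Je=\Big(\frac{-\sin\theta}{1+\sigma H_{11}},\ \frac{\cos\theta}{1+\sigma H_{22}}\Big).$$
Lemma 4.4 for the first projection gives $y_n-x_n=\|y_n-x_n\|\big((\xi,0,0)+o(1)\big)$. Since $\|DB\|=o(1)$, it follows that
$$-d_n=\|y_n-x_n\|\big((\xi,\,0,\,-\sigma(\xi_1+\xi_2))+o(1)\big).$$
By the definition of $\rho_n$ and (4.4),
$$\alpha_n=a(\theta)+o(1),\qquad a(\theta)=\frac{\gamma\sigma}{1+\sigma^2(1+2\xi_1\xi_2)} .$$
Put $a_0=\gamma\sigma/(1+\sigma^2)$. The product $\xi_1\xi_2$ has the sign of $-\sin2\theta$, so $a(\theta)-a_0$ has the sign of $k$. Since $a/(1+am)$ is increasing in $a$,
$$\Psi(\theta):=\frac{a(\theta)k}{1+a(\theta)m}\ \ge\ \frac{a_0k}{1+a_0m},$$
with strict inequality where $k\ne0$. The right side is odd in $\theta$, so the mean $\overline\Psi$ of $\Psi$ is positive.

Take $S=\log r$ and $\Phi'=\Psi-\overline\Psi$. Since $\Theta=o(1)$, (4.8) gives $V_{n+1}-V_n=\Theta(\overline\Psi+o(1))$. Hence (4.9) holds for some $\hat r>0$, and (4.10) yields $\liminf r_n>0$. ∎

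## 5 Conclusion

For variational inequalities, a better inner approximation of the feasible set can destroy convergence. The moving ball works on every feasible set satisfying (A1) and (A4), because the metrics $I+\alpha_nL_fI$ are proportional. Other shapes need curvature of the constraint to offset the change of metric. Theorems 3.8 and 3.9 give the sharp order of uniform convexity required and, for arbitrary sets and for (EG) with a fixed shape, the exact order of the limiting error.

Our counterexamples need $N\ge3$, and we have not estimated the limiting error in Theorem 3.9(c) from below beyond its positivity. The operator in Theorem 3.9(b) is only pseudo-monotone, so it remains open whether (EG) with a fixed ellipsoid converges for all monotone operators on $\ell_p$ balls with $p>3$.
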